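# Two Parents Suffice to Match the Best Tree from Nearly Linearly Many Cases

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing represents several belief networks by one network with larger parent-sets. We study how much larger these sets must be to reduce the amount of data needed for learning. The cases are drawn independently from an arbitrary distribution over $n$ variables with a bounded number of values. The aim is to come within $\varepsilon$, in divergence, of the best network with $k$ parents per node. For $k=1$, a learner that outputs a tree is known to need $\Omega(n^2/\varepsilon^2)$ cases. We give a polynomial-time learner that outputs one network with two parents per node and needs only $\tilde O(n/\varepsilon)$ cases. If the network must also have logarithmic treewidth, then $\tilde O(n^{3/2}/\varepsilon)$ cases suffice, and this is optimal up to logarithms for variables with eight values. If all networks obey a given ordering, then $2k$ parents are necessary and sufficient for a number of cases nearly linear in $1/\varepsilon$. Without an ordering and with $k\ge2$, the same goal requires $\Omega(\sqrt n)$ parents.

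**Keywords:** Bayesian belief networks, learning, smoothing, Chow–Liu trees, sample complexity, treewidth.

## 1 Introduction

A belief network learned from a database is usually meant to approximate a distribution that no small network represents exactly. Several structures may then be almost equally good for quite different reasons, and many cases are needed to tell which is best. It is natural to ask whether this choice can be avoided.

Smoothing [Buntine, 1991] is an early proposal to that end. Several networks that obey one ordering are merged into a single network whose parent-sets are the unions of theirs. Bouckaert [1994] incorporated smoothing into search heuristics and obtained experimental evidence that it improves the learned distribution. He also stressed that one wants a single network, with parent-sets small enough for propagating evidence. This leaves open how much such a network can gain, at what cost in parents, and whether an ordering is needed.

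The cost of choosing is best understood for trees. The algorithm of [Chow and Liu, 1968] comes within $\varepsilon$ of the best tree from $\tilde O(n^2/\varepsilon^2)$ cases [Höffgen, 1993]. Nearly linearly many cases suffice if the distribution is itself a tree [Bhattacharyya et al., 2021; Daskalakis and Pan, 2021]. For general distributions, however, every learner that outputs a tree needs $\Omega(n^2/\varepsilon^2)$ cases [Bhattacharyya et al., 2021].

Averaging is known to give faster rates than selection [Yang and Barron, 1999; Audibert, 2007; Vijaykumar, 2021]. It was applied to belief networks in [Bhattacharyya et al., 2024], which gives an inefficient learner with nearly linear sample size and an efficient one that matches the best tree from $\tilde O(n^4/\varepsilon^4)$ cases. These methods return mixtures, which in general have no representation with small parent-sets over the observed variables.

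In this paper the output is always one ordinary network without hidden variables. Table 1 lists the results. The main one is that a second parent removes the quadratic cost of choosing a tree, although different trees need not obey a common ordering.

| To be matched | Output | Cases | Source |
|---|---|---|---|
| best tree | tree | $\tilde\Theta(n^2/\varepsilon^2)$ | known |
| best tree | treewidth $O(\log n)$ | $\tilde\Theta(n^{3/2}/\varepsilon)$ | Theorems 5.3, 6.1 |
| best tree | 2 parents | $\tilde\Theta(n/\varepsilon)$ | Theorem 5.3 |
| $k$ parents, given ordering | $2k-1$ parents, same ordering | $\Omega(n^2/\varepsilon^2)$ | Theorem 6.1 |
| $k$ parents, given ordering | $2k$ parents, same ordering | $\tilde\Theta(n/\varepsilon)$ | Theorem 5.1 |
| $k\ge2$ parents, no ordering | $K$ parents, $2\le K\le\sqrt n/10-1$ | $\Omega(n^2/(K^4\varepsilon^2))$ | Theorem 6.1 |

Table 1: Numbers of cases for fixed $k$, a fixed number of values (at least eight in the second row), and small $\varepsilon$. The lower bound $\Omega(n/\varepsilon)$ is the standard one for estimating $n$ independent coins.

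Section 2 fixes notation. Section 3 examines how accurately the quality of structures can be compared. The algorithms are presented in Section 4 and analysed in Section 5. Section 6 contains the lower bounds, and Section 7 some open questions.

## 2 Preliminaries

Let $U=\{x_1,\dots,x_n\}$, $n\ge 2$, be a set of variables with $r\ge2$ values each, and let $P$ be any distribution over $U$. A *database* consists of independent complete cases drawn from $P$. Entropy $H$, mutual information $I$ and divergence $D(p\|q)=\sum p\ln(p/q)$ use natural logarithms.

A *belief network* $B$ consists of a *structure* $G$, which is a directed acyclic graph on $U$, and a table $\theta_v$ of conditional probabilities for each node $v$ given its *parent-set* $\pi_v$. The product of the tables is a distribution $P_B$. The *family* of $v$ is $\pi_v\cup\{v\}$. The *treewidth* of $G$ is that of its moral graph, in which each family is made a clique. For fixed $r$, treewidth $O(\log n)$ permits exact inference in polynomial time [Lauritzen and Spiegelhalter, 1988].

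The *quality* of $G$ is $W(G)=\sum_v I(v;\pi_v)$. With $C_P=\sum_vH(v)-H(U)$, expanding the divergence gives

$$D(P\|P_B)=C_P-W(G)+\sum_v \mathbb E_P\, D\big(P(v\mid\pi_v)\,\|\,\theta_v(\cdot\mid\pi_v)\big).\tag{1}$$

We call the terms of the last sum the *table errors*. Our algorithms use the *direct estimate* $(M_{jx}+1)/(M_j+r)$ of [Cooper and Herskovits, 1992]. Here $M_j$ counts the cases with $\pi_v=j$, and $M_{jx}$ counts those among them with $v=x$.

Let $\mathcal G_k$ be the class of structures with at most $k$ parents per node. Let $\mathcal G_k^<$ contain those among them whose arcs obey a given ordering. The *excess* of $B$ over a class $\mathcal C$ is

$$D(P\|P_B)-\min_{G\in\mathcal C}\big(C_P-W(G)\big).$$

By (1), the minimum is the divergence of the best network with a structure in $\mathcal C$. A learner *matches* $\mathcal C$ if, for every $P$, its output has excess at most $\varepsilon$ with probability at least $1-\delta$.

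A *tree* is a spanning tree on $U$, directed away from the root $x_1$. The parent of $v$ is written $pa(v)$, and a node counts as its own descendant. The quality of a tree is the sum of its edge weights $W(\{u,v\})=I(u;v)$. A maximum-weight tree $T^*$ is optimal in $\mathcal G_1$.

The notation $\tilde O$ hides factors polynomial in $k$ and in the logarithms of $n,r,1/\varepsilon,1/\delta$. Running times count arithmetic operations, including logarithms and rounding.

## 3 Quality Measures

We measure quality on a database by substituting its empirical distribution $\hat P$ for $P$, and mark the resulting quantities with a hat. Let the database have $M\ge2$ cases. For an integer $d\ge2$ and $0<\beta<1$, put

$$\lambda=\frac{r^d\ln(M+1)+d\ln n+\ln(1/\beta)}{M},\qquad \kappa=C\,d\,\lambda\ln(rM),$$

where $C$ is a sufficiently large absolute constant. Note that $\kappa\ge\lambda\ge r^d/M$.

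The database is *regular* if $D(\hat P_A\|P_A)\le\lambda$ for the marginal on every set $A$ of at most $d$ variables. For one set this fails with probability at most $(M+1)^{r^d}e^{-M\lambda}$ [Cover and Thomas, 2006, Section 11.2]. So the database is regular with probability at least $1-\beta$.

The first lemma is close to the conditional independence test and the table bound of [Bhattacharyya et al., 2021]. We need a form that allows an arbitrarily small relative error.

**Lemma 3.1** *Let the database be regular. Let $X,Y,Z$ be disjoint sets containing at most $d$ variables together. Then*
$$\Big|\sqrt{\hat I(X;Y|Z)}-\sqrt{I(X;Y|Z)}\Big|\le\tfrac12\sqrt\kappa .$$
*Furthermore, the direct estimate has table error at most $\kappa$ for every family of at most $d$ variables.*

**Proof.** We first show that if $p,p',q$ are distributions and all entries of $q$ are at least $\tau$, then

$$\big|\sqrt{D(p\|q)}-\sqrt{D(p'\|q)}\big|\le\sqrt{2+\ln(1/\tau)}\;\|\sqrt p-\sqrt{p'}\|_2.\tag{2}$$

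Put $\varphi(s)=(s^2\ln s^2-s^2+1)^{1/2}$. Then $\sqrt{D(p\|q)}$ is the Euclidean norm of the vector with entries $\sqrt{q_i}\,\varphi(\sqrt{p_i/q_i})$. For $y=\ln s^2\neq0$,
$$\varphi'(s)^2=\frac{y^2}{y-1+e^{-y}}\le2+\max(y,0).$$
The inequality follows from $e^{-y}\ge1-y+y^2/2$ for $y<0$, and from $(2+y)e^{-y}\ge2-y$ for $y>0$. So each entry is Lipschitz in $\sqrt{p_i}$ with constant $\sqrt{2+\ln(1/\tau)}$, and the triangle inequality gives (2).

Let $p,p'$ be the true and the empirical marginal on $XYZ$, in either order. Squared Hellinger distance is at most divergence, so $\|\sqrt p-\sqrt{p'}\|_2^2\le\lambda$. The conditional mutual information $I_p$ is the minimum of $D(p\|q)$ over all $q=q(z)q(x|z)q(y|z)$. Mix each factor of a minimizer with the uniform distribution, giving the latter weight $1/M$. The resulting $q$ has entries at least $M^{-3}r^{-d}$ and satisfies $D(p\|q)\le I_p+6/M$. By (2),
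$$\sqrt{I_{p'}}\le\sqrt{D(p'\|q)}\le\sqrt{I_p}+\sqrt{6/M}+\sqrt{(2+3\ln M+d\ln r)\lambda}.$$
This proves the first claim.

For a family $A$, let $q(j,x)=(M_{jx}+1)/(M+r^{|A|})$. Its conditional distribution is the direct estimate, so the table error is at most $D(P_A\|q)$. We have $D(\hat P_A\|q)\le r^d/M\le\lambda$ and $q\ge1/(M+r^d)$. The second claim now follows from (2). ∎

Let $I'$ be such a conditional mutual information, computed under $P$ or from a second regular database of size $M$. The lemma gives $|\sqrt{I'}-\sqrt{\hat I}|\le\sqrt\kappa$. Hence

$$|I'-\hat I|\le 2\sqrt{\kappa\hat I}+\kappa\le\eta\hat I+2\kappa/\eta\qquad\text{for all }0<\eta\le1.\tag{3}$$

The next lemma says that a fresh database has a fair chance of showing the full advantage of $T^*$ over a given tree.

**Lemma 3.2** *Let $T$ be a fixed tree. There is an event of probability at least $1/13$ on which, if the database is regular,*
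$$W(T^*)-W(T)\le\hat W(T^*)-\hat W(T)+O(n\kappa).$$

**Proof.** For a set $A$ of one or two variables, let $q_A$ be $P_A$ mixed with the uniform distribution at weight $1/M$, and let $\ell_A=-\ln q_A\in[0,\ln(r^2M)]$. If $P'$ is $P$ or a regular $\hat P$, then
$$0\le\mathbb E_{P'}\ell_A-H_{P'}(A)=D(P'_A\|q_A)\le\lambda+2/M.$$
Let $Y$ be the sum of $\ell_u+\ell_v-\ell_{uv}$ over the edges of $T$, minus the same sum for $T^*$. For both choices of $P'$, the mean $\mathbb E_{P'}Y$ is within $O(n\lambda)$ of the difference in quality between $T$ and $T^*$ under $P'$.

The values of $Y$ lie in an interval of length $6n\ln(r^2M)$. By [Feige, 2006], a sum of independent nonnegative variables with means at most one is less than its mean plus one with probability at least $1/13$. Rescaling $Y$ to $[0,1]$, we find that $\mathbb E_{\hat P}Y\le\mathbb E_PY+6n\ln(r^2M)/M$ with at least this probability. This is the required event. ∎

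## 4 Search Algorithms

### 4.1 Searching with an Ordering

With an ordering, the nodes can be treated separately. The following algorithm has the two stages of the star algorithm of [Audibert, 2007], with a union of parent-sets in place of a mixture.

---

**Algorithm Union**

For each node $v$, considering only sets of at most $k$ predecessors of $v$:

1. Select $A$ that maximizes $\hat I(v;A)$.
2. Select $A'$ that maximizes $\hat I(v;A'|A)$.
3. Set $\pi_v\leftarrow A\cup A'$ and use the direct estimate.

---

### 4.2 Searching without an Ordering

The union of two trees may contain directed cycles. We therefore connect two trees by a short sequence of steps, each of which is compatible with one ordering.

A tree $S$ has two *preorders*, given by depth-first searches that visit children by increasing and by decreasing index. If $u$ is not a descendant of $p$, then $u$ precedes $p$ in at least one of them.

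A *swap* in $S$ is given by a directed path $p_0,\dots,p_t$, with $t\ge0$ and $p_0\ne x_1$, and a node $u$ that is not a descendant of $p_0$. It deletes the edge $f=\{pa(p_0),p_0\}$ and inserts $e=\{u,p_t\}$. Its *variation* is $|\hat W(e)-\hat W(f)|$.

A *round* is a set of swaps with node-disjoint paths such that, in one common preorder, each $u$ precedes its $p_0$. Performing all swaps of a round yields a tree. Indeed, after the deletions each path lies in the component whose top node is $p_0$, and its new edge joins this component to one with an earlier top node.

A *route* is a sequence of trees in which, of any two consecutive trees, one arises from the other by a round. The variation of a round or route is the sum of the variations of its swaps.

**Lemma 4.1** *Let $S$ and $S'$ be maximum-weight trees for the same edge weights $c$. Then a route from $S$ to $S'$ can be found in polynomial time that has $O(\log n)$ rounds and $|S\setminus S'|$ swaps, each exchanging two edges of equal weight $c$.*

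**Proof.** Let $m=|S\setminus S'|>0$. It suffices to find, in one of the trees, a round of at least $m/80$ swaps, each replacing an unshared edge by an equally heavy edge of the other tree. Both trees then remain maximum, and we repeat until they coincide.

Contract the components of $S\cap S'$, which we call *blocks*. This gives two edge-disjoint rooted trees on $m+1$ blocks. Let $e$ be an edge of either tree with an end at block $z$. We say that at $z$ the edge $e$ *points to* the first edge of the path, in the other tree, from $z$ to the other end of $e$. Since both trees are maximum, $c$ does not decrease along a pointer.

A pointer at $z$ is *upward* if it points to one of the two parent edges of $z$. Call $z$ *free* if some upward pointer at $z$ joins edges of equal weight. The pointers at $z$ contain a cycle, and $c$ is constant on every such cycle. So $z$ is free whenever one of these cycles contains a parent edge.

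Let $F$ be the number of free blocks. We show that $F\ge m/20$.

- A leaf of either tree is free, because a cycle of pointers alternates between the trees.
- Call a block *plain* if it is not the root and has exactly one child in each tree. A rooted tree has fewer branching nodes than leaves. So the number $X$ of blocks that are not plain satisfies $X-1\le4F$.
- There are $4m$ pointers, four of them at each plain block. The other blocks therefore carry $4m-4(m+1-X)\le16F$ pointers.
- At a plain block that is not free, the two child edges point to each other, and the two parent edges do not form a cycle. Such a block has at most one upward pointer.

Each of the $2m$ edges has an upward pointer at one of its ends at least, since two distinct blocks cannot be descendants of each other. Counting upward pointers gives $2m\le16F+4F+m$, as claimed.

At a free block $z$, let $e$ point to an equally heavy parent edge $f$. In the tree containing $f$, let $p_0$ be the top node of $z$, let $p_t$ be the end of $e$ in $z$, and let $u$ be its other end. Then $u$ is not a descendant of $p_0$, and the path from $p_0$ to $p_t$ stays in $z$. So every free block supplies a swap, and the paths are disjoint. At least a quarter of these swaps belong to the same tree and the same preorder. They form the required round. ∎

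For general trees we create ties by rounding the weights at successive scales. Let $J=\lceil\log_2(rM)\rceil$.

**Lemma 4.2** *Let $T$ maximize $\hat W$ and let $T'$ be any tree. Then a route from $T$ to $T'$ can be found in polynomial time that has $O(J\log n)$ rounds and variation at most $4J\big(\hat W(T)-\hat W(T')+n/M\big)$.*

**Proof.** Let $c(e)=\lfloor M\hat W(e)\rfloor$, so that $0\le c(e)<2^J$. For a shift $s\in\{0,\dots,2^J-1\}$, put $c_j=\lfloor(c+s)/2^j\rfloor$ for $0\le j<J$, and $c_J=0$. A maximum-weight tree stays maximum when a nondecreasing function is applied to the weights. So $T$ is maximum for every $c_j$, and a tree that is maximum for $c_{j-1}$ is maximum for $c_j$.

Let $m_j=c_j(T)-c_j(T')\ge0$. For $j<J$, the average of $2^jm_j$ over $s$ is $c(T)-c(T')$, since the average rounding remainder is the same for all edges. By trying all shifts we find one with
$$\sum_j2^jm_j\le J\big(M(\hat W(T)-\hat W(T'))+n\big).$$

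Starting from $T'$, exchange single edges as long as this increases the $c_j$-weight. After at most $m_j$ exchanges we reach a tree $S_j$ that is maximum for $c_j$. In particular $S_J=T'$. Put $S_{-1}=T$, and for $j=0,\dots,J$ join $S_{j-1}$ to $S_j$ by Lemma 4.1 with weights $c_j$.

Edges with equal $c_j$ differ in $\hat W$ by at most $2^j/M$. There are at most $n$ swaps for $j=0$, and at most $m_{j-1}+m_j$ for $j\ge1$. The variation is therefore at most $(n+3\sum_j2^jm_j)/M$, which gives the bound. ∎

The *gain* $g(S)$ of a tree $S$ is the larger, over its two preorders, of
$$\sum_{v\ne x_1}\ \max_{u\text{ before }v}\hat I(v;u\mid pa(v)).$$
It is the improvement obtained when every node takes its best second parent in that preorder.

---

**Algorithm Merge**

1. Split the $N$ cases into $L=1+\lceil13\ln(2/\delta)\rceil$ parts of size $M=\lfloor N/L\rfloor$. Let $W_b$ be the quality measured on part $b$. Hats refer to part 1.
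2. For each $b$, compute a tree $T_b$ that maximizes $W_b$.
3. For $b=2,\dots,L$, compute a route from $T_1$ to $T_b$ by Lemma 4.2.
4. Among all trees on these routes, select a tree $S$ with the largest gain.
5. Add to $S$ the second parents that attain $g(S)$.
6. Fill in the tables by the direct estimate on part 1.

---

The output obeys a preorder of $S$, so it is acyclic. It has at most two parents per node.

### 4.3 Limiting the Treewidth

The output of Merge may have large treewidth. *Thinned Merge* keeps in step 5 only the arcs selected by the following lemma, where the value of an arc $u\to v$ is $\hat I(v;u\mid pa(v))$.

**Lemma 4.3** *Let at most one extra arc, of nonnegative value, enter each node of a tree $S$. In polynomial time one can select extra arcs carrying at least a fraction $1/(2\sqrt n\lceil\log_2n\rceil)$ of the total value such that $S$ with these arcs has treewidth $O(\log n)$.*

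**Proof.** Number the nodes $0,\dots,n-1$ in depth-first order, always visiting a child with the largest subtree last. Let $X_i$ consist of $i$ and all nodes $a<i$ that have a child numbered at least $i$. Put $X_i=\emptyset$ for $i\ge n$. Each node lies in $X_i$ for an interval of indices $i$, and $X_i$ contains $pa(i)$.

A node $a\in X_i$ other than $i$ and $pa(i)$ is an ancestor of $i$. Its child towards $i$ is not its last child, and so has at most half of the subtree of $a$. Hence $|X_i|\le\log_2n+2$.

Assign each extra arc to the smallest dyadic interval containing both its ends. Keep only the interval length whose arcs have the largest total value. In an interval $[l,l'')$ of that length with midpoint $l'$, each arc is a pair $(i,j)\in[l,l')\times[l',l'')$.

Any $m$ such pairs contain $\sqrt m$ that form a weakly monotone sequence [Erdős and Szekeres, 1935]. Removing a longest such sequence lowers $\sqrt m$ by at least $1/2$. So the pairs split into at most $2\sqrt n$ monotone sequences. In each interval we keep the most valuable one.

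Let $i$ run through $[l,l')$ while $j$ runs through $[l',l'')$, upwards or downwards, changing one index at a time and visiting all kept pairs. At each step form the bag
$$X_i\cup X_j\cup X_l\cup X_{l'}\cup X_{l''}.$$
Concatenate these sequences of bags over the intervals, from left to right. Every family lies in a bag. A node whose index interval contains $l$, $l'$ or $l''$ lies in all bags for $[l,l'')$. Any other node occurring in those bags has its index interval inside one half. Thus every node occurs in consecutive bags, and we have a path decomposition of the moral graph of width $O(\log n)$. ∎

## 5 Learning Distributions

Both analyses start from the chain-rule identity

$$I(v;A')-I(v;A)=I(v;A'|A)-I(v;A|A').\tag{4}$$

It was used in [Bhattacharyya et al., 2021] for tree distributions, where one of the terms on the right vanishes. For general distributions both terms may be large. By (3), the comparison of $A$ and $A'$ can be inaccurate only if they are large, and then the extra parents gain more than a wrong choice loses.

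**Theorem 5.1** *Let an ordering be given. Then Algorithm Union matches $\mathcal G_k^<$ from $\tilde O(nr^{2k+1}/\varepsilon)$ cases. Its output lies in $\mathcal G_{2k}^<$, and it runs in polynomial time for fixed $k$.*

**Proof.** Take $M=N$, $d=2k+1$ and $\beta=\delta$, and suppose that the database is regular. Fix $v$, and let $A^*$ be its best set of at most $k$ predecessors under $P$. Put $g=\hat I(v;A'|A)$ and $\Delta=\hat I(v;A)-\hat I(v;A^*)\ge0$. Then $\hat I(v;A^*|A)\le g$, and $\hat I(v;A|A^*)\le g+\Delta$ by (4). Using (3) and (4) with $\eta=1/3$,
$$I(v;A^*)-I(v;A)\le-\Delta+\tfrac13(2g+\Delta)+12\kappa\le\tfrac23g+12\kappa .$$
Also $I(v;\pi_v)-I(v;A)\ge\frac23g-6\kappa$ by (3). Hence $I(v;\pi_v)\ge I(v;A^*)-18\kappa$. By (1) and Lemma 3.1, the excess is at most $19n\kappa$. ∎

For trees we take $d=3$, and first extend the argument from one node to a round.

**Lemma 5.2** *Let $\hat W$ come from a regular database. Let $W'$ be $W$ or the quality measured on another regular database of the same size, and put $\xi=W'-\hat W$. If $S'$ arises from $S$ by a round of variation $V$, then for $0<\eta\le1$,*
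$$|\xi(S')-\xi(S)|\le\eta\,(2g(S)+V)+4n\kappa/\eta .$$

**Proof.** Consider one swap, and write $p_{-1}=pa(p_0)$. Apply (4) successively to the edges $\{p_{-1},p_0\},\{u,p_0\},\{u,p_1\},\dots,\{u,p_t\}$. Under any distribution this gives
$$W(e)-W(f)=\sum_{i=0}^tI(p_i;u|p_{i-1})-\Big[I(p_0;p_{-1}|u)+\sum_{i=1}^tI(p_{i-1};u|p_i)\Big].$$
If $u=p_{-1}$, the two terms containing both are zero. Let $a$ and $a'$ be the values under $\hat P$ of the first sum and of the bracket. Then $a'\le a+|\hat W(e)-\hat W(f)|$. Applying (3) to each of the $2(t+1)$ terms gives
$$|\xi(e)-\xi(f)|\le\eta\big(2a+|\hat W(e)-\hat W(f)|\big)+4(t+1)\kappa/\eta .$$

Now sum over the swaps. The paths are disjoint, so the numbers $t+1$ add up to at most $n$. Moreover, $a$ is the improvement from giving all nodes of the path the second parent $u$, which precedes them in the common preorder. So the values $a$ add up to at most $g(S)$. ∎

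**Theorem 5.3** *Algorithm Merge matches $\mathcal G_1$ from $\tilde O(nr^3/\varepsilon)$ cases. Thinned Merge matches $\mathcal G_1$ from $\tilde O(n^{3/2}r^3/\varepsilon)$ cases, and its output has treewidth $O(\log n)$. Both run in polynomial time and output a network with at most two parents per node.*

**Proof.** The claims about time and structure follow from Section 4. Take $\beta=\delta/(2L)$. Condition on part 1 and apply Lemma 3.2, with $T=T_1$, to the other parts, which are independent. Since $(12/13)^{L-1}\le\delta/2$, with probability at least $1-\delta$ all parts are regular and some $b\ge2$ satisfies

$$W(T^*)-W(T_1)\le W_b(T^*)-W_b(T_1)+O(n\kappa).\tag{5}$$

Assume this from now on. Measure the disagreement between the parts by
$$\Delta=\max_b\Big\{\big[W_b(T_b)-W_b(T_1)\big]+\big[\hat W(T_1)-\hat W(T_b)\big]\Big\}.$$
Both brackets are nonnegative, so each is at most $\Delta$. As $W_b(T^*)\le W_b(T_b)$, inequality (5) gives

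$$W(T^*)-W(T_1)\le\Delta+O(n\kappa).\tag{6}$$

We next show that a large disagreement forces a much larger gain. By Lemma 4.2 there is an $R=O(J\log n)$, $R\ge1$, such that every route has at most $R$ rounds and variation at most $R(\Delta+n/M)$. Let $\Gamma=g(S)$ be the largest gain on the routes, and let $0<\eta\le1/(2R)$. Sum Lemma 5.2 along a route and use $\kappa\ge1/M$. For every tree $S'$ on a route, and for $\xi=W-\hat W$ or $\xi=W_b-\hat W$, we obtain

$$|\xi(S')-\xi(T_1)|\le E,\qquad\text{where }E=\eta R(2\Gamma+\Delta)+5Rn\kappa/\eta.\tag{7}$$

The expression in braces that defines $\Delta$ equals $\xi(T_b)-\xi(T_1)$ for $\xi=W_b-\hat W$. Hence $\Delta\le E$. Substituting this into the definition of $E$ and using $\eta R\le1/2$ gives

$$\Delta\le E\le4\eta R\Gamma+10Rn\kappa/\eta.\tag{8}$$

By the bound on the variation and (7), we have $W(T_1)-W(S)\le R(\Delta+n/M)+E$. Adding (6) and using (8),

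$$W(T^*)-W(S)\le3RE+O(Rn\kappa)\le12\eta R^2\,\Gamma+O(R^2n\kappa/\eta).\tag{9}$$

The second parents in the output $G$ have total value at least $\Gamma/\rho$, where $\rho=1$ for Merge and $\rho=2\sqrt n\lceil\log_2n\rceil$ for Thinned Merge. Inequality (3), with parameter $1/2$, gives
$$W(G)-W(S)\ge\Gamma/(2\rho)-4n\kappa .$$
Choose $\eta=1/(24\rho R^2)$ in (9). The terms in $\Gamma$ cancel, and $W(T^*)-W(G)\le O(\rho R^4n\kappa)$. The table errors add at most $n\kappa$. By the definition of $\kappa$, the excess is at most $\varepsilon$ for $N=\tilde O(\rho nr^3/\varepsilon)$. ∎

The theorem does not claim that any tree met by the algorithm is nearly optimal. With so few cases such a tree cannot in general be found. The second parents make up for the loss.

## 6 Lower Bounds

The bounds in this section hold for all learners, whatever their running time and their method of filling in the tables.

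**Theorem 6.1** *There is an absolute constant $c>0$ such that the following hold for $0<\varepsilon\le c$ and $\delta=1/3$.*

*(a) Let $r=2$, $k\ge1$ and $n\ge2k+1$. A learner that matches $\mathcal G_k^<$ with output in $\mathcal G_{2k-1}^<$ needs at least $cn^2/(k^2\varepsilon^2)$ cases.*

*(b) Let $r=2$, $k\ge2$, $K\ge2$ and $n\ge100(K+1)^2$. A learner that matches $\mathcal G_k$ with output in $\mathcal G_K$ needs at least $cn^2/(K^4\varepsilon^2)$ cases.*

*(c) Let $r=8$ and $1\le w\le c\sqrt n$. A learner that matches $\mathcal G_1$ with output of treewidth at most $w$ needs at least $cn^{3/2}/(w\varepsilon)$ cases.*

All three proofs use the method of [Assouad, 1983] in the following form.

**Lemma 6.2** *Let $P_s$, $s\in\{\pm1\}^m$, satisfy $D(P_s\|P_{s'})\le\alpha$ whenever $s$ and $s'$ differ in one place. Let each permitted output structure $G$ have a label $\sigma(G)\in\{\pm1\}^m$. Suppose that every network on $G$ has excess above $\varepsilon$ under $P_s$ whenever $\sigma(G)$ and $s$ differ in at least $m/10$ places. Then matching with $\delta=1/3$ needs more than $1/(50\alpha)$ cases.*

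**Proof.** If $N\alpha\le1/50$, Pinsker's inequality bounds the total variation distance between the databases for neighbouring $s$ by $0.1$. For uniformly random $s$, each entry of the label is then wrong with probability at least $0.45$. So at least $m/10$ entries are wrong with probability at least $0.35/0.9>1/3$. ∎

A sign with mean $\theta$ has entropy $\ln2-h(\theta)$, where $h(0)=0$ and $h'=\operatorname{artanh}$. For $0\le\gamma\le\theta\le1/4$,

$$h(\theta+\gamma)-h(\theta-\gamma)\ge2\theta\gamma,\qquad h(\theta+\gamma)\le4\theta^2.\tag{10}$$

Two signs whose means lie in $[-1/2,1/2]$ and differ by $O(\gamma)$ have divergence $O(\gamma^2)$. This gives $\alpha=O(\gamma^2)$ in each construction below. Unused variables are independent and uniform.

### 6.1 Fewer than $2k$ Parents

**Proof of (a).** Take $m=\lfloor n/(2k+1)\rfloor$ independent groups of variables. Group $j$ consists of $2k$ independent fair signs, followed in the ordering by a sign $y$ with conditional mean
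$$(\tfrac14+s_j\gamma)\chi_1+(\tfrac14-s_j\gamma)\chi_2 .$$
Here $\chi_1$ is the product of the first $k$ signs and $\chi_2$ the product of the other $k$.

Parents from other groups add no information, and only $y$ depends on its predecessors. A set of at most $2k-1$ parents determines at most one of $\chi_1,\chi_2$. So it gives $y$ information $h(\frac14+s_j\gamma)$, $h(\frac14-s_j\gamma)$ or $0$. The best structure in $\mathcal G_k^<$ obtains $h(\frac14+\gamma)$ in every group.

Label a group $+1$ if the parents of $y$ determine $\chi_1$, and $-1$ otherwise. By (10), a wrong label loses at least $\gamma/2$, and a correct label gains nothing. Lemma 6.2 with $\gamma=21\varepsilon/m$ gives $N=\Omega(m^2/\varepsilon^2)$. ∎

### 6.2 No Ordering and $k\ge2$

We need two dependencies, each of which can be captured with two parents, while $K$ parents cannot capture both. The construction is a triangulation of the classical pseudo-projective plane of order three.

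**Proof of (b).** Choose $\ell\in\{7K+7,7K+8\}$ not divisible by 3. Divide an equilateral triangle of side $\ell$ into $\ell^2$ unit triangles, called *cells*. Its centre $o$ is the centre of a cell $\tau_1$. Let $\tau_2$ be a corner cell.

Glue the three sides together by the rotations through $120^\circ$ about $o$. This gives a loopless multigraph $\mathcal H$ with at most $3\ell^2/2\le100(K+1)^2$ edges. The sides become one cycle, the *rim*. Gluing removes $2\ell$ vertices and $2\ell$ edges, so the cycle space of $\mathcal H$ has dimension $\ell^2$ over every field.

Over $\mathbb F_2$ the cell boundaries form a basis of this space. Indeed, a nonempty sum of them that vanishes on all interior edges must use all cells, and that sum is the rim. We say that a cycle *involves* a cell if the cell occurs in its expansion in this basis.

*Short cycles.* Give each oriented edge the signed angle it subtends at $o$, in units of $120^\circ$. This is consistent with the gluing. The sum $t(Z)$ along a closed walk $Z$ is an integer. The fundamental cycles of a spanning tree are a basis over the integers and over every field, so $t$ induces linear functions on the cycle spaces over $\mathbb F_2$ and $\mathbb F_3$. We have $t=\pm1$ on the rim, $t=\pm3$ on $\tau_1$, and $t=0$ on all other cells. Hence $Z$ involves $\tau_1$ exactly when $t(Z)$ is odd. We claim:

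(∗) *A simple cycle $Z$ with at most $K+1$ edges has $t(Z)\equiv0\pmod3$ and does not involve both $\tau_1$ and $\tau_2$.*

Suppose first that all vertices of $Z$ are at distance at least $K+1$ from $o$. Then each edge subtends at most $90^\circ/(K+1)$, so $t(Z)=0$, and (∗) holds. Otherwise $Z$ lies within distance $2(K+1)<\ell/(2\sqrt3)$ of $o$, and so is a simple polygon inside the inscribed circle. Then $t(Z)\in\{0,\pm3\}$, and $Z$ is the sum of the cells it encloses, which do not include $\tau_2$.

*The distribution.* Put one sign variable on each edge of $\mathcal H$. The products of the signs around $\tau_1$ and $\tau_2$ are independent, with means $\frac14+s\gamma$ and $\frac14-s\gamma$. The product around every other cell is $1$. Given all these products, the signs are uniform. Write $h_1=h(\frac14+s\gamma)$ and $h_2=h(\frac14-s\gamma)$.

Let $A$ be a set of at most $K+1$ edges, and let $z(A)$ be the dimension of its cycle space. Flipping the signs on a cut of $\mathcal H$ preserves the distribution. So the signs on $A$ are uniform given the products around the cycles in $A$. By (∗), the product around a simple cycle in $A$ is either $1$ or the product around one $\tau_i$. Let $\iota(A)\subseteq\{1,2\}$ be the set of indices that occur. Then

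$$H(A)=(|A|-z(A))\ln2+\sum_{i\in\iota(A)}(\ln2-h_i).\tag{11}$$

*Two parents capture either dependency.* Fix $i\in\{1,2\}$. Take a spanning tree of the cells, adjacent through interior edges, and root it at $\tau_{3-i}$. In every other cell, the edge shared with the parent cell receives the remaining two edges as its parents. This structure is acyclic, and by (11) it has quality

$$(\ell^2-2)\ln2+h_i.\tag{12}$$

*$K$ parents do no better.* Let $G\in\mathcal G_K$. Call a variable $v$ *closing* if it lies on a cycle of $\mathcal H$ within its family. By (11), $I(v;\pi_v)=0$ for all other variables.

Adding a closing variable to $\pi_v$ raises $z$ by one. It raises $|\iota|$ by at most one, since $|\iota|$ is the rank of the map that sends a cycle to its coefficients at $\tau_1,\tau_2$. So $I(v;\pi_v)$ is $\ln2$, $h_1$ or $h_2$. In the first case the kernel of this map grows, so the family contains an element of the cycle space through $v$ that involves neither $\tau_1$ nor $\tau_2$. These elements have different last variables in an ordering obeyed by $G$, and are thus linearly independent. Hence at most $\ell^2-2$ variables contribute $\ln2$.

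Next, choose for every closing variable an oriented simple cycle through it within its family. For the same reason, these cycles are linearly independent over $\mathbb F_3$. By (∗) they lie in the kernel of $t$ modulo 3, which does not contain the rim. Hence at most $\ell^2-1$ variables are closing.

If exactly $\ell^2-2$ variables contribute $\ln2$, then at most one other variable contributes. If fewer do, then $W(G)\le(\ell^2-2)\ln2$, because $2h_i<\ln2$. In both cases $W(G)$ is at most (12) for an index $i$ that depends only on $G$. Use the label $+1$ for $i=1$ and $-1$ for $i=2$.

Finally, take $m=\lfloor n/(100(K+1)^2)\rfloor$ independent copies, each with its own sign $s_j$. Parents from other copies add no information. Compared with the best two-parent structure, a wrong label loses at least $\gamma/2$ and a correct label gains nothing. As in (a), Lemma 6.2 gives $N=\Omega(m^2/\varepsilon^2)$. ∎

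### 6.3 Small Treewidth

**Proof of (c).** Let $q=\lfloor\sqrt{n/3}\rfloor$ and $m=q^2$. For $c$ small enough, $q\ge200w$. For each position $j$ of a $q\times q$ array, take three nodes $a_j,z_j,b_j$ and two *light* edges $\{a_j,z_j\}$ and $\{z_j,b_j\}$. Join the $a$-nodes of each row by a path of *heavy* edges, and likewise the $b$-nodes of each column.

Each node is a variable made of three fair signs, one for each incident edge and the rest unused. The two signs belonging to a heavy edge are equal. Those of $\{a_j,z_j\}$ have correlation $\theta+s_j\gamma$, and those of $\{z_j,b_j\}$ have correlation $\theta-s_j\gamma$. These pairs and the unused signs are mutually independent.

Give a heavy edge weight $\ln2$, and a light edge the value of $h$ at its correlation. Then $W(G)$ is the total weight of the graph $G'$ of those edges that occur in $G$ in either direction. The heavy edges and the better light edge at each position form a forest, whose weight is a lower bound for $W(T^*)$.

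Let $G$ have treewidth at most $w$, so that $G'$ does too. Let $f$ be the number of heavy edges missing from $G'$, and let $X$ be the set of positions at which $G'$ has both light edges. We claim that

$$|X|\le4w(2q+f).\tag{13}$$

Mark the nodes $z_j$ with $j\in X$, and put $p=4(w+1)^2$. In a rooted tree decomposition of $G'$, take a lowest bag whose subtree contains more than $p$ marked nodes. Put that bag into a set $Y$, discard the nodes of the subtree, and repeat. At the end
$$|Y|\le(w+1)|X|/p=|X|/(4(w+1)),$$
and each component of $G'-Y$ has at most $p$ marked nodes.

At least $|X|-|Y|$ positions of $X$ have none of their three nodes in $Y$. Call them *intact*. In $G'-Y$, the heavy paths are broken into at most $2q+f+|Y|$ segments. A row segment and a column segment share at most one position. So a component with $x\le p$ intact positions contains at least $2\sqrt x\ge x/(w+1)$ segments. Summing over the components,
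$$(|X|-|Y|)/(w+1)\le2q+f+|Y| .$$
With the bound on $|Y|$, this gives (13).

Label position $j$ by $+1$ if $\{a_j,z_j\}$ is in $G'$, and by $-1$ otherwise. If at least $m/10$ labels are wrong, then by (10) and (13) the excess is at least
$$f\ln2+\frac{\theta\gamma q^2}{5}-4\theta^2|X|\ \ge\ f(\ln2-16w\theta^2)+\frac{\theta\gamma q^2}{5}-32wq\theta^2 .$$
Take $\theta^2=\varepsilon/(wq)$ and $\gamma=200w\theta/q$. Then $\gamma\le\theta\le1/4$ and $16w\theta^2\le\ln2$, so the excess is at least $8\varepsilon$. Since $\alpha=O(\gamma^2)=O(w\varepsilon/q^3)$, Lemma 6.2 gives $N=\Omega(q^3/(w\varepsilon))$. ∎

## 7 Conclusion

We have studied when a single belief network with enlarged parent-sets can achieve the fast rate known for averaging. Under a given ordering, the number of parents must be doubled, and this is enough. For trees no ordering is needed: a second parent reduces the number of cases from order $n^2/\varepsilon^2$ to order $n/\varepsilon$, up to logarithms. Insisting on logarithmic treewidth costs a further factor of about $\sqrt n$. For $k\ge2$ without an ordering, no number of parents independent of $n$ gives the fast rate.

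Our algorithms use direct estimates throughout, so their advantage comes entirely from the enlarged parent-sets. We have not analysed the particular weights used in [Bouckaert, 1994].

Two questions remain open. The first is whether $\tilde O(n^{3/2}/\varepsilon)$ cases suffice to match the best tree with constant treewidth. The second is whether the bound of $\Omega(\sqrt n)$ parents for $k\ge2$ can be raised to $\Omega(n)$.

## References

[Assouad, 1983] P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris, Série I*, 296:1021–1024.

[Audibert, 2007] J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *Advances in Neural Information Processing Systems 20*.

[Bhattacharyya et al., 2021] A. Bhattacharyya, S. Gayen, E. Price and N. V. Vinodchandran. Near-optimal learning of tree-structured distributions by Chow-Liu. *Proc. STOC*. arXiv:2011.04144.

[Bhattacharyya et al., 2024] A. Bhattacharyya, S. Gayen, P. George John, S. Sen and N. V. Vinodchandran. Distribution learning meets graph structure sampling. arXiv:2405.07914.

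[Bouckaert, 1994] R. R. Bouckaert. Properties of Bayesian belief network learning algorithms. *Proc. UAI*.

[Buntine, 1991] W. Buntine. Theory refinement on Bayesian networks. *Proc. UAI*.

[Chow and Liu, 1968] C. K. Chow and C. N. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Trans. Information Theory*, 14:462–467.

[Cooper and Herskovits, 1992] G. F. Cooper and E. Herskovits. A Bayesian method for the induction of probabilistic networks from data. *Machine Learning*, 9:309–347.

[Cover and Thomas, 2006] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, second edition. Wiley.

[Daskalakis and Pan, 2021] C. Daskalakis and Q. Pan. Sample-optimal and efficient learning of tree Ising models. *Proc. STOC*. arXiv:2010.14864.

[Erdős and Szekeres, 1935] P. Erdős and G. Szekeres. A combinatorial problem in geometry. *Compositio Mathematica*, 2:463–470.

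[Feige, 2006] U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM J. Computing*, 35:964–984.

[Höffgen, 1993] K.-U. Höffgen. Learning and robust learning of product distributions. *Proc. COLT*.

[Lauritzen and Spiegelhalter, 1988] S. L. Lauritzen and D. J. Spiegelhalter. Local computations with probabilities on graphical structures and their application to expert systems. *J. Royal Statistical Society B*, 50:157–224.

[Vijaykumar, 2021] S. Vijaykumar. Localization, convexity, and star aggregation. *Advances in Neural Information Processing Systems 34*. arXiv:2105.08866.

[Yang and Barron, 1999] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27:1564–1599.
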